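# Exact limits of error density estimation in ultrahigh-dimensional sparse linear model without sure screening

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine what can be learned about the error density in a linear model with $s$ nonzero coefficients among $p$, when no screening property is assumed. The errors are independent of the covariates and have a bounded sub-exponential density, $\log p/\log n\to\infty$, and $s\log p/n\to\kappa<\infty$. Let $\Delta(f,g)$ be the least entropy of a common convolution multiple of two densities $f$ and $g$, minus the smaller of their entropies. Uniformly over all covariate distributions, $f$ and $g$ can be distinguished if $\kappa<\Delta(f,g)$, and no test beats guessing if $\kappa>\Delta(f,g)$. The same quantity gives the limiting minimax risk over compact classes of such densities, for all but countably many $\kappa$. For Gaussian covariates with unknown covariance, both results hold with the convolutions restricted to be Gaussian. When $\kappa=0$, we find the exact constant in the sup-norm cost of sparsity, for smoothness above two and centered covariates satisfying a fourth moment condition. As an example, the range of uniform errors can be estimated consistently over all designs exactly when $\kappa\le1/2$. The estimators search over all supports and are not computationally efficient.

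**Keywords** High-dimensional sparse linear model · Error density · Refitted cross-validation · Entropy · Minimax risk

## 1 Introduction

The error density of a regression model determines which loss function is efficient and how prediction intervals should be formed. With few covariates it can be estimated by treating the residuals as errors; see Chai and Li (1993) for linear models and Efromovich (2005) for nonparametric regression. With many covariates the residuals no longer behave like the errors (Mammen 1996; El Karoui and Purdom 2018).

Zou and Cui (2020) studied sparse models with $p>n$. They combined a kernel estimator with the refitted cross-validation (RCV) of Fan et al. (2012), and proved consistency, rates in terms of the sparsity, and limit theorems. Their theory assumes the sure screening property of Fan and Lv (2008), under which $p$ disappears from the rates. This property cannot hold uniformly over sparse vectors, because small coefficients cannot be detected. Indeed, their second simulation example explores a model in which it is doubtful. This raises a basic question: what can be known about the error density when the relevant variables cannot all be found?

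The existing answers concern the coefficients or the variance. For normal errors, Verzelen (2012) showed that the problem changes character when $s\log p$ is of order $n$. Verzelen and Gassiat (2018) obtained the rate $n^{-1/2}+s\log p/n$ for the proportion of explained variation in very sparse models. Su and Candès (2016) and Guo et al. (2024) found the sharp constant for estimating the coefficients under independent normal covariates. Compton and Schramm (2026) estimate the coefficients under unknown noise when $p<n$.

The closest result to ours is that of Reeves et al. (2019). They found a sharp threshold for detecting and recovering a binary sparse vector under normal errors and independent normal covariates, and Theorem 1 below has the same threshold for two normal densities. Luneau et al. (2020) obtained recovery thresholds for generalized linear models with a known noise mechanism. To our knowledge, no earlier work characterizes which error densities can be distinguished.

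We give such a characterization, with no assumption on the covariate distribution or on the size of the coefficients. Whatever predictor is fitted, its residual on a new observation has density $f*\mu$ for some probability measure $\mu$. So the data reveal a convolution multiple of $f$. We show that one can always find a multiple whose entropy exceeds that of $f$ by at most about $s\log p/n$. In the worst case, the data do not reveal which of the factors within this entropy allowance is $f$.

This gives a sharp testing threshold (Theorem 1) and the limiting minimax risk for the density and its continuous functionals (Theorem 2). When $s\log p/n\to0$, it leads to the exact first-order cost of sparsity for smooth densities, under a moment condition on the design (Theorem 3). All results assume $\log p/\log n\to\infty$ and bounded sub-exponential error densities.

Several known tools are used. The upper bounds use sequential mixtures (Yang and Barron 1999), the grouping of observations by their forecasts (Foster and Hart 2023), and a leverage argument as in Forster and Warmuth (2002). Theorem 3 also uses the product weights of Cesa-Bianchi et al. (2007) and a median-of-means comparison (Lecué and Lerasle 2020). The lower bounds use soft covering (Wyner 1975; Han and Verdú 1993; Steinberg 1998).

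Section 2 defines the threshold and the estimators. Section 3 states the conditions and results. Section 4 works out two examples, and Sect. 5 contains the proofs.

## 2 Methodology for error density estimation without screening

We observe
$$y_i=X_i^{\rm T}\beta+e_i,\qquad i=1,\ldots,n. \tag{1}$$
The pairs $(X_i,e_i)$ are i.i.d., and $e_i$ is independent of $X_i$, with mean zero and density $f$. The vector $\beta\in\mathbb R^p$ has at most $s\ge1$ nonzero entries. The bound $s$ is known, and $s$ and $p$ depend on $n$. We call the law of $X_1$ the *design*, and put
$$\kappa_n=\frac{s\log p}{n}.$$
Write $H(q)=-\int q\log q$ for the entropy of a density on the line or on a circle. Write $\phi_t$ for the law $N(0,t)$, $t\ge0$.

Let $\mathcal C=\{f_1,\ldots,f_r\}$ be a finite set of error densities. A density $q$ with finite variance is a *common multiple* of $\mathcal C$ if
$$q=f_1*\mu_1=\cdots=f_r*\mu_r$$
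for some probability measures $\mu_j$. One example is $f_1*\cdots*f_r$. Define
$$\Delta(\mathcal C)=\inf\{H(q):q\text{ is a common multiple of }\mathcal C\}-\min_jH(f_j). \tag{2}$$

Define $\Delta_G(\mathcal C)$ in the same way, with each $\mu_j$ required to be some $\phi_{t_j}$. Dividing characteristic functions shows that $\Delta_G(\mathcal C)=\max_jH(f_j)-\min_jH(f_j)$ if all members of $\mathcal C$ are Gaussian convolutions of one member. Otherwise $\Delta_G(\mathcal C)=\infty$.

Suppose that $f$ lies in a known class $\mathcal F$ satisfying condition $\mathbf C_2$ of Sect. 3. We construct a confidence set for $f$. Split the sample into blocks $\mathcal I_0,\mathcal I_2,\mathcal I_3$ of size $n_0=\lceil n/\log n\rceil$ and a block $\mathcal I_1$ of size $n_1=n-3n_0$.

*Step 1: candidate fits.* For each set $S$ of $s$ variables, let $b_S$ be the minimum norm least squares fit on $S$, computed from $\mathcal I_0$.

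*Step 2: forecasts.* For $m\ge1$ put $T_m=\pi^m$, and reduce the responses modulo $T_m$. This reduction makes the set of possible forecasts totally bounded, whatever the design. Choose a finite set $\mathcal G_m$ of continuous positive densities on $\mathbb R/T_m\mathbb Z$ such that
$$\min_{g\in\mathcal G_m}\Big\{-\int_{\mathbb R} f\log g\Big\}<H(f)+\frac1m\qquad\text{for all }f\in\mathcal F. \tag{3}$$
Its existence is shown in Sect. 5. For $i\in\mathcal I_1$ define
$$q_i(y\mid x)=\sum_{S,g}w_i(S,g)\,g(y-x^{\rm T}b_S),\qquad w_i(S,g)\propto\prod_{l\in\mathcal I_1,\ l<i}g(y_l-X_l^{\rm T}b_S),$$
where the weights sum to one.

*Step 3: grouping.* Mixtures of translates of members of $\mathcal G_m$ are equicontinuous and bounded away from zero and infinity. So there is a fixed finite list of continuous positive densities $\gamma_a$ such that every mixture is at most $e^{1/m}\gamma_a$ for some $a$. Assign observation $i$ to the first such group $a$ for $q_i(\cdot\mid X_i)$.

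Among the groups with at least $n^{3/4}$ members, choose the one with the smallest average of $-\log\gamma_a(y_i)$. Let $\hat H_m$ be this average, and let $\hat Q_m$ be the empirical law of the reduced responses in that group. Let $\hat{\mathcal C}_m$ consist of the $f\in\mathcal F$ such that
$$\hat H_m\le H(f)+\kappa_n+\frac3m,\qquad \min_\mu d_m(\hat Q_m,f*\mu)\le n^{-1/8}. \tag{4}$$
Here $\mu$ ranges over probability measures on the circle, ${}^\wedge$ denotes the Fourier transform, and
$$d_m(P,Q)=\sum_{k\ge1}2^{-k}\big|P^\wedge(2\pi k/T_m)-Q^\wedge(2\pi k/T_m)\big|.$$
This metric induces weak convergence. Finally put $\hat{\mathcal C}=\bigcap_{m\le m_n}\hat{\mathcal C}_m$, where $m_n\to\infty$ slowly enough.

If the design is known to be Gaussian, we replace Step 3 by a refitting step in the spirit of RCV.

*Step 3′: refitting.* Put $k=\lfloor(n_0/s)^{1/4}\rfloor$. For each $m\le k$, draw $k$ indices $i$ independently and uniformly from $\mathcal I_1$. For each drawn index, draw $k$ pairs $(S,g)$ independently from $w_i$. Let $\hat M$ be the union of all the drawn sets $S$, and let $\hat\beta$ be the least squares fit on $\hat M$ computed from $\mathcal I_2$.

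Let $\hat F$ be the empirical distribution function of the residuals of $\hat\beta$ on $\mathcal I_3$. Fix $\bar t$ with $H(\phi_{\bar t})>\sup_{\mathcal F}H+\kappa+1$, where $\kappa=\lim\kappa_n$. Let $\hat{\mathcal C}$ consist of the $f\in\mathcal F$ for which some $t\in[0,\bar t+1]$ satisfies
$$H(f*\phi_t)\le H(f)+\kappa_n+\eta_n,\qquad \sup_x\Big|\hat F(x)-\int_{-\infty}^xf*\phi_t\Big|\le\eta_n, \tag{5}$$
where $\eta_n\to0$ slowly enough.

To estimate a quantity $\theta(f)$ in a normed space, define
$$\operatorname{rad}(\mathcal C)=\inf_z\sup_{f\in\mathcal C}\|z-\theta(f)\|.$$
The estimator $\hat\theta$ is the first point of a fixed countable dense set that attains $\operatorname{rad}(\hat{\mathcal C})$ to within $1/n$. If $\hat{\mathcal C}$ is empty, put $\hat\theta=0$.

## 3 The asymptotics for the minimax risk

We use the following conditions.

- $\mathbf C_1$. $\log p/\log n\to\infty$ and $\kappa_n\to\kappa\in[0,\infty)$.
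- $\mathbf C_2$. $\mathcal F$ is a fixed set of mean zero densities, compact in $L^1$. Moreover, $\sup_{\mathcal F}\|f\|_\infty<\infty$ and $\sup_{\mathcal F}\int e^{t_0|x|}f(x)\,dx<\infty$ for some $t_0>0$.
- $\mathbf C_3$. $\theta$ is a continuous map from $\mathcal F$ to a separable Banach space.
- $\mathbf C_4$. $EX_1=0$ and $E(X_1^{\rm T}b)^4\le K\{E(X_1^{\rm T}b)^2\}^2<\infty$ for all $b$, where $K\ge3$ is fixed.

**Remark 1** If $\kappa>0$, the first part of $\mathbf C_1$ is equivalent to $s=o(n/\log n)$. It then follows from the assumption $s=O(n^\gamma)$, $\gamma<1$, of Zou and Cui (2020). Condition $\mathbf C_3$ covers the density in $L^1$, the distribution function, the moments and the entropy. For equicontinuous classes it also covers the density in sup-norm. Condition $\mathbf C_4$ is used only in Theorem 3. No result needs an eigenvalue condition or a minimum signal strength.

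**Theorem 1** *Suppose that $\mathbf C_1$ holds, $f\ne g$, and $\{f,g\}$ satisfies $\mathbf C_2$. Consider testing error density $f$ against error density $g$. Let $\mathcal E_n$ be the infimum over tests of the sum of the two error probabilities, each maximized over all designs and all $s$-sparse $\beta$. Then*
$$\mathcal E_n\to0\quad\text{if }\kappa<\Delta(\{f,g\}),\qquad\quad \mathcal E_n\to1\quad\text{if }\kappa>\Delta(\{f,g\}).$$
*If the designs are restricted to $N(0,\Sigma)$, with $\Sigma$ arbitrary and unknown, the same holds with $\Delta_G$ in place of $\Delta$.*

For estimation, define
$$\mathcal R_n=\inf_{\tilde\theta}\ \sup_{\text{design},\ \beta,\ f\in\mathcal F}E\|\tilde\theta-\theta(f)\|,$$
$$\omega(\kappa)=\sup\{\operatorname{rad}(\mathcal C):\mathcal C\subset\mathcal F\text{ finite},\ \Delta(\mathcal C)\le\kappa\}.$$
Randomized estimators are allowed. The function $\omega$ is nondecreasing, and we set $\omega(0-)=0$.

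**Theorem 2** *Suppose that $\mathbf C_1$–$\mathbf C_3$ hold. Then*
$$\omega(\kappa-)\le\liminf_n\mathcal R_n\le\limsup_n\mathcal R_n\le\omega(\kappa),$$
*and the estimator of Steps 1–3 attains the upper bound. In particular, $\mathcal R_n\to\omega(\kappa)$ for all but countably many $\kappa$. If the designs are restricted to $N(0,\Sigma)$, the same holds with $\Delta_G$ in place of $\Delta$ and Step 3′ in place of Step 3.*

**Remark 2** The lower bounds remain valid when the design is known to the statistician. In the Gaussian case they use only $\Sigma=I_p$. Since $\Delta$ is always finite, any two error densities become indistinguishable under some design when $\kappa$ is large. Under Gaussian designs, a nonnormal density can be distinguished from a normal one for every finite $\kappa$. We do not settle the case of equality in Theorem 1, or the limit at a jump of $\omega$.

**Corollary 1** *Suppose that $\mathbf C_1$–$\mathbf C_3$ hold. If $\kappa=0$, then $\mathcal R_n\to0$. If $\kappa>0$ and $\mathcal F$ contains $f*\phi_t$ for some $f$ and all small $t\ge0$, then no density estimator is uniformly $L^1$-consistent, even under the design $N(0,I_p)$.*

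Next we give the speed of convergence when $\kappa=0$. Let $\mathcal H$ be the set of mean zero densities with Hölder norm of order $\alpha$ at most $L$ and with $\int e^{t_0|x|}f\le B$. Assume that the last inequality is strict for at least one member. Let $I(f)=\int f'^2/f\in(0,\infty]$ be the Fisher information, and put
$$c^*=\sup_{f\in\mathcal H}\frac{\|f''\|_\infty}{2I(f)},\qquad r_n=\Big(\frac{\log n}{n}\Big)^{\alpha/(2\alpha+1)}.$$

**Theorem 3** *Suppose that $\alpha>2$ and that $\mathbf C_1$ holds with $\kappa=0$. Then $0<c^*<\infty$, and the following hold for every $\epsilon>0$.*

*(i) There is an estimator $\hat f$ such that*
$$\|\hat f-f\|_\infty\le(c^*+\epsilon)\frac{s\log p}{n}+O_P(r_n),$$
*uniformly over $f\in\mathcal H$, $s$-sparse $\beta$ and designs satisfying $\mathbf C_4$.*

*(ii) Under the design $N(0,I_p)$, every estimator $\tilde f$ satisfies*
$$\liminf_n\ \sup_{\beta,\ f\in\mathcal H}P\Big\{\|\tilde f-f\|_\infty\ge(c^*-\epsilon)\frac{s\log p}{n}\Big\}\ge\frac12.$$

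**Remark 3** The rate $r_n$ is the classical one for directly observed errors. In the setting of Theorem 3, it is attainable if and only if $s\log p=O(nr_n)$. When $s\log p\gg nr_n$, the smallest error that can be guaranteed with probability tending to one is asymptotic to $c^*s\log p/n$.

## 4 Examples

In this section $\mathbf C_1$ is assumed.

**Example 1** A common multiple has at least the entropy of each factor, so $\Delta(\mathcal C)\ge\max_jH(f_j)-\min_jH(f_j)$. For $\theta(f)=H(f)$ this gives $\omega(\kappa)\le\kappa/2$.

Suppose that $\mathcal F$ contains the densities $N(0,\sigma^2)$ for $\sigma_0\le\sigma\le e^\kappa\sigma_0$. Two such densities have $\Delta=\Delta_G=|\log(\sigma/\sigma')|$. Hence the minimax error for the entropy tends to $\kappa/2$, for both classes of designs. In particular, this is the limiting minimax error for $\log\sigma$ in the normal family.

**Example 2** Let $u_a$ be the uniform density on $[-a/2,a/2]$. Take $\mathcal F=\{u_a:a_0\le a\le a_1\}$ with $0<a_0<a_1$. Lemma 8 shows that $\Delta(\{u_a,u_b\})>1/2$ whenever $a<b$, and that
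$$\Delta(\{u_a,u_b\})=\log\frac ba+\frac a{2b}\qquad\text{if }a/b\text{ is irrational}. \tag{6}$$
The right side tends to $1/2$ as $b/a\to1$. Also $\Delta(\mathcal C)$ increases with $\mathcal C$. By Theorem 2, the range $a$ can be estimated consistently, uniformly over all designs, if and only if
$$\kappa\le1/2.$$
Under Gaussian designs it can be estimated consistently for every finite $\kappa$. By Example 1, the scale of normal errors can be estimated consistently only when $\kappa=0$.

## 5 Appendix: Proofs of main results

All $o_P$ and $O_P$ terms, and all statements that a probability tends to one, are uniform over the designs, coefficients and densities under consideration. The letter $C$ denotes constants that may change. Let $S_0$ be a set of $s$ variables containing the support of $\beta$. Condition $\mathbf C_1$ gives $s=o(n_0)$ and $n=p^{o(1)}$.

We use the following standard facts.

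**(E1)** $H$ is $L^1$-continuous on any set of densities with bounded sup-norms and bounded second moments. Indeed $|q\log q|\le Cq^{3/4}$, and Hölder's inequality gives
$$\int_{|x|>R}q^{3/4}\le\Big(\int x^2q\Big)^{3/4}\Big(\int_{|x|>R}x^{-6}dx\Big)^{1/4}.$$

**(E2)** Convolution does not decrease entropy. By the data processing inequality,
$$H(f*\mu*\rho)-H(f*\mu)\le H(f*\rho)-H(f).$$
This remains true when the left side is computed modulo $T$.

**(E3)** If $Y$ has density $q$, then $H(q)-H(q\bmod T)$ lies between zero and the Shannon entropy of the integer nearest to $Y/T$. It therefore tends to zero as $T\to\infty$, uniformly under a bound on $EY^2$.

**(E4)** On a circle, $H(Q)=\inf_g\{-\int\log g\,dQ\}$, where $g$ ranges over continuous positive densities. This is the Donsker–Varadhan formula.

**(E5)** The function $t\mapsto H(f*\phi_t)$ is concave, with derivative $I(f*\phi_t)/2\le I(f)/2$ (Stam 1959). Also (Huber 1981, Chap. 4),
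$$I(f)=\sup_{\psi\in C_c^\infty}J_f(\psi),\qquad J_f(\psi)=\int(2\psi'-\psi^2)f.$$
In particular, $I$ is convex.

By (E3) and (E4), each $f\in\mathcal F$ satisfies the inequality in (3) for some $g$. By (E1), the same $g$ works in a neighborhood of $f$. Compactness then gives $\mathcal G_m$.

**Lemma 1** *Consider a linear model with $d$ covariates of arbitrary law and independent mean zero errors of variance $\sigma^2$. Let $b$ be the minimum norm least squares fit from $k$ i.i.d. observations, and let $X$ be a new covariate vector. Then*
$$P\{|X^{\rm T}(b-\beta)|>x\}\le\frac{2d}{k}\Big(1+\frac{\sigma^2}{x^2}\Big).$$

*Proof* Let $\lambda$ be the leverage of $X$ among all $k+1$ covariate vectors. The leverages are exchangeable and sum to at most $d$, so $E\lambda\le d/k$.

If $\lambda\le1/2$, then $X$ lies in the span of the other vectors. Given the covariates, $X^{\rm T}(b-\beta)$ then has mean zero and variance $\sigma^2\lambda/(1-\lambda)\le2\sigma^2\lambda$. Apply Markov's inequality to $\{\lambda>1/2\}$ and Chebyshev's inequality on its complement. □

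**Lemma 2** *Under $\mathbf C_1$ and $\mathbf C_2$, for each fixed $m$ and any design,*
$$-\frac1{n_1}\sum_{i\in\mathcal I_1}\log q_i(y_i\mid X_i)\le H(f)+\kappa+\frac1m+o_P(1), \tag{7}$$
*and $P(f\in\hat{\mathcal C}_m)\to1$.*

*Proof* The product $\prod_iq_i(y_i\mid X_i)$ telescopes to the average over $(S,g)$ of $\prod_ig(y_i-X_i^{\rm T}b_S)$. Keep only the term $(S_0,g)$, with $g$ chosen by (3). The left side of (7) is then at most
$$\frac{s\log p+\log|\mathcal G_m|}{n_1}-\frac1{n_1}\sum_i\log g\{e_i+X_i^{\rm T}(\beta-b_{S_0})\}.$$
The function $\log g$ is bounded and uniformly continuous. So Lemma 1 and Chebyshev's inequality give (7).

Let $a_i$ be the group of observation $i$. Replacing $q_i$ by $\gamma_{a_i}$ increases the left side of (7) by at most $1/m$. The groups with fewer than $n^{3/4}$ members contain $o(n)$ observations in total, and all terms are bounded. Hence $\hat H_m\le H(f)+\kappa+2/m+o_P(1)$.

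The label $a_i$ depends only on $X_i$ and the earlier data. For each group $a$ and frequency $\xi$, the sum
$$\sum_i1\{a_i=a\}\,e^{{\rm i}\xi X_i^{\rm T}\beta}\{e^{{\rm i}\xi e_i}-f^\wedge(\xi)\}$$
is therefore a martingale with second moment at most $n$. Let $\mu_a$ be the empirical law of $X_i^{\rm T}\beta$ modulo $T_m$ in group $a$. The number of groups is fixed, so the chosen group satisfies $d_m(\hat Q_m,f*\mu_a)=O_P(n^{-1/4})$. Thus both parts of (4) hold with probability tending to one. □

The next lemma turns common multiples on circles into an exact common multiple on the line. It is the step that makes the upper and lower bounds meet.

**Lemma 3** *Let $f_1,\ldots,f_r\in\mathcal F$, where $\mathcal F$ satisfies $\mathbf C_2$. Suppose that for each $m$ there are probability measures $\mu_{jm}$ on $\mathbb R/T_m\mathbb Z$ with $f_j*\mu_{jm}=Q_m$ for all $j$. Suppose also that $\limsup_mH(Q_m)\le H^*$. Then, for every $\epsilon>0$, the $f_j$ have a common multiple $q$ on $\mathbb R$ with $H(q)\le H^*+2\epsilon$.*

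*Proof* **Smoothing.** Take a Schwartz probability density $\rho$ with compactly supported Fourier transform. By (E1), we may rescale it so that $H(f_1*\rho)-H(f_1)\le\epsilon$. Let $[-A,A]$ contain the support of $\rho^\wedge$.

Write $T=T_m$, $g_0=Q_m*\rho$ and $g_j=\mu_{jm}*\rho$. Regard these as nonnegative $T$-periodic functions, each with integral one over a period. Then $f_j*g_j=g_0$, and (E2) gives $H(g_0)\le H(Q_m)+\epsilon$. No constant below depends on $m$.

**A common generator.** Each $f_j^\wedge$ is analytic in a strip. So these functions have finitely many zeros $z$ in $[-A-1,A+1]$, all nonzero and placed symmetrically. Let $k_z$ be the largest multiplicity of $z$ among them, and put
$$P(\xi)=\prod_z(1-\xi/z)^{k_z},\qquad u_j=P/f_j^\wedge.$$
The $u_j$ extend smoothly across the zeros, and they have no common zero in the interval.

Let $\chi$ be a smooth even cutoff, equal to one on $[-A,A]$ and supported in $(-A-1,A+1)$. Define real Schwartz functions by
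$$G_0^\wedge=\chi P,\qquad G_j^\wedge=\chi u_j,\qquad B_j^\wedge=\frac{\chi\bar u_j}{\sum_l|u_l|^2}\qquad(1\le j\le r).$$
Then $f_j*G_j=G_0$. The function $v=\sum_{j\ge1}B_j*g_j$ is $T$-periodic, and $\int_0^T|v|\le C$.

The ratios of distinct $T_m$ are irrational. So each zero $z$ belongs to $(2\pi/T_m)\mathbb Z$ for at most one $m$. For large $m$, all frequencies $\xi\in(2\pi/T)\mathbb Z\cap[-A,A]$ therefore have $P(\xi)\ne0$. At these frequencies $g_j^\wedge=u_jg_0^\wedge/P$, and hence $v^\wedge=g_0^\wedge/P$. All other Fourier coefficients vanish. It follows that
$$g_j=G_j*v\qquad(0\le j\le r). \tag{8}$$

**Cutting out one period.** Let $\Gamma(x)=(1+|x|)^{-4}$. Averaging over a period gives a point $a$ with $(|v|*\Gamma)(a)\le C/T$. Put
$$J=[a,a+T),\qquad W(x)=\Gamma(x-a)+\Gamma(x-a-T).$$
By periodicity, $\int_{\mathbb R}|v|W\le C/T$.

If exactly one of $x,y$ lies in $J$, an endpoint of $J$ lies between them. In that case $|G_j(x-y)|\le C(1+|x-y|)^{-8}\le CW(x)W(y)$. By (8),
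$$|G_j*(v1_J)(x)-g_j(x)1_J(x)|\le\int|G_j(x-y)v(y)|\,|1_J(y)-1_J(x)|\,dy\le\frac CTW(x). \tag{9}$$

**Restoring positivity.** Let $F_0=f_1*\cdots*f_r$, and let $F_j$ be the same convolution with $f_j$ omitted. We have $\Gamma(x)\Gamma(y)\le\Gamma(x-y)\le\Gamma(x)/\Gamma(y)$, and each $F_j$ has a fourth moment. Hence $C^{-1}W\le F_j*W\le CW$. For a large constant $C'$ define
$$\nu_j=G_j*(v1_J)+\frac{C'}TF_j*W\qquad(0\le j\le r).$$
Then $f_j*\nu_j=\nu_0$ exactly for $j\ge1$, and (9) gives
$$0\le\nu_j-g_j1_J\le CW/T.$$
So the $\nu_j$ are nonnegative, have finite second moments, and have the same mass $Z=1+O(1/T)$. Thus $q=\nu_0/Z$ is a common multiple.

The function $\varphi(x)=-x\log x$ is subadditive, and it is increasing near zero. For large $T$,
$$\int\varphi(\nu_0)\le H(g_0)+2\int\varphi(C\Gamma/T)=H(g_0)+O(T^{-1}\log T).$$
Since $H(q)=Z^{-1}\int\varphi(\nu_0)+\log Z$, a large $m$ gives the result. □

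**Lemma 4** *Assume $\mathbf C_1$, $\mathbf C_2$ and the design $N(0,\Sigma)$. In Step 3′ put $\hat\tau=(\hat\beta-\beta)^{\rm T}\Sigma(\hat\beta-\beta)$. Then $P(\hat\tau\le\bar t+1)\to1$ and*
$$H(f*\phi_{\hat\tau})\le H(f)+\kappa+o_P(1).$$

*Proof* Fix $m$. For a forecast $q$, let $\ell(q)$ be the expectation of $-\log q(y\mid X)$ over a new observation. The losses are bounded, so Chebyshev's inequality for martingales shows that $n_1^{-1}\sum_i\ell(q_i)$ also obeys the bound in (7). So does the average of $\ell(q_i)$ over the $k$ drawn indices, since $k\to\infty$.

For a drawn index $i$, let $\tilde q_i$ be the equally weighted mixture of its $k$ drawn pairs. At each $(x,y)$ it is unbiased for $q_i$, with variance $O(1/k)$. Both forecasts are bounded away from zero. Hence $E|\ell(\tilde q_i)-\ell(q_i)|=O(k^{-1/2})$, and the average of the $\ell(\tilde q_i)$ obeys the same bound.

Each $\tilde q_i$ depends on $x$ only through $x_{\hat M}$. For a new observation, the law of $y$ given $X_{\hat M}$ is a translate of $f*\phi_\tau$, where $\tau=\operatorname{Var}(X^{\rm T}\beta\mid X_{\hat M})$. By (E4), (E2) and (E3),
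$$\ell(\tilde q_i)\ge H(f*\phi_\tau\bmod T_m)\ge H(f*\phi_{\tau\wedge\bar t})-\delta_m,$$
where $\delta_m\to0$ is deterministic. As $m$ is arbitrary,
$$H(f*\phi_{\tau\wedge\bar t})\le H(f)+\kappa+o_P(1).$$
The choice of $\bar t$ now gives $P(\tau<\bar t)\to1$.

Given $\hat M$, the regression of $y$ on $X_{\hat M}$ is a linear model with independent errors of density $f*\phi_\tau$. It has at most $k^3s=o(n_0)$ covariates. By Lemma 1, the refitting error at a new point is $o_P(1)$. Given the data, this error is centered normal with variance $\hat\tau-\tau$. Hence $\hat\tau-\tau=o_P(1)$. Finally, $(f,t)\mapsto H(f*\phi_t)$ is uniformly continuous on $\mathcal F\times[0,\bar t+1]$ by (E1). □

We turn to the lower bounds. Let $G$ be an auxiliary random variable. Given $G$, let $\xi_{jl}\in\mathbb R^n$, for $j\le s$ and $l\le N$, be independent vectors whose laws do not depend on $l$. Let $\vartheta$ be uniform on $\{1,\ldots,N\}^s$ and let $e\sim f^{\otimes n}$, independently of each other and of the rest. Suppose that
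$$y=\sum_{j\le s}\xi_{j\vartheta_j}+e$$
has density $q^{\otimes n}$ given $G$.

Let $P_1$ be the law of $(G,\xi,y)$. Let $P_0$ be the law under which $y\sim q^{\otimes n}$ is independent of $(G,\xi)$. For $A\subset\{1,\ldots,s\}$, let $L_A=L_A(\vartheta)$ be the conditional density of $y$ given $G$ and $(\xi_{j\vartheta_j})_{j\in A}$, divided by $q^{\otimes n}(y)$. Write $L$ for $L_{\{1,\ldots,s\}}$.

**Lemma 5** *Suppose that $s\le n$ and that, in the model generating $P_1$,*
$$\pi_n=P\{L_A>(N/n^2)^{|A|}\text{ for some }A\ne\emptyset\}\to0.$$
*Then $\|P_1-P_0\|_{\rm TV}\to0$.*

*Proof* We have $Z=dP_1/dP_0=N^{-s}\sum_\vartheta L(\vartheta)$. Let $\Omega_\vartheta$ be the event that $L_A(\vartheta)\le(N/n^2)^{|A|}$ for all $A$. Put $Z'=N^{-s}\sum_\vartheta L(\vartheta)1_{\Omega_\vartheta}$. Then $E_0|Z-Z'|=\pi_n$.

Suppose that $\vartheta$ and $\vartheta'$ agree exactly on $A$. Integrating out the vectors used only by $\vartheta'$ gives
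$$E_0\{L(\vartheta)1_{\Omega_\vartheta}L(\vartheta')\}=E_0\{L(\vartheta)1_{\Omega_\vartheta}L_A(\vartheta)\}\le(N/n^2)^{|A|}.$$
The fraction of such pairs is at most $N^{-|A|}$. Hence $E_0Z'^2\le(1+n^{-2})^s$, and
$$E_0(Z'-1)^2\le(1+n^{-2})^s-1+2\pi_n\to0.\qquad\square$$

**Lemma 6** *Assume $\mathbf C_1$ and $\mathbf C_2$. Let $\mathcal C=\{f_1,\ldots,f_r\}\subset\mathcal F$ satisfy $\Delta(\mathcal C)<\kappa$. There is one design and, for each $f_a$, a prior on $s$-sparse vectors, such that the $r$ resulting laws of the data are within $o(1)$ in total variation of a single law.*

*Proof* Choose a common multiple $q=f_a*\mu_a$ with $H(q)-H(f_a)<\kappa$ for every $a$. Put $N=\lfloor p/(rs)\rfloor$, and index $rsN$ covariates by triples $(a,j,l)$. Set the remaining covariates to zero.

For observation $i$, draw $G_i$ uniformly from $\{1,\ldots,s\}$. If $j=G_i$, covariate $(a,j,l)$ is an independent draw from $\mu_a$. Otherwise it is zero. Under $f_a$, put coefficient one on the covariates $(a,j,\vartheta_j)$, $j\le s$, and zero elsewhere.

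This is the setting of Lemma 5, with $G=(G_i)$. Given $G$, the covariates with first index other than $a$ are independent of everything else, so they do not affect the distance to $P_0$. The law $P_0$ of the full data is the same for every $a$. Moreover,
$$L_A=\prod_{j\in A}L_{\{j\}},\qquad L_{\{j\}}=\prod_{i:\,G_i=j}\frac{f_a(e_i)}{q(y_i)}.$$

The variable $\iota=\log\{f_a(e_1)/q(y_1)\}$ has mean $H(q)-H(f_a)<\kappa$. Also $Ee^{\iota/4}\le C\int q^{3/4}<\infty$, by the bound in (E1). So there are $\lambda>0$ and $\kappa'<\kappa$ with $Ee^{\lambda\iota}\le1+\lambda\kappa'$. Therefore
$$EL_{\{j\}}^\lambda\le(1+\lambda\kappa'/s)^n\le p^{\lambda\kappa'/\kappa_n}.$$
Since $N/n^2=p^{1-o(1)}$, Markov's inequality gives $\pi_n\le s\,p^{-\lambda(1-\kappa'/\kappa)+o(1)}\to0$. □

**Lemma 7** *Assume $\mathbf C_1$ and the design $N(0,I_p)$, and let $\{f\}$ satisfy $\mathbf C_2$. Put $\Lambda(t)=H(f*\phi_t)-H(f)$. Suppose that either*

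*(a) $t>0$ is fixed and $\Lambda(t)<\kappa$; or*

*(b) $\kappa=0$ and $t=c\kappa_n$, with $0<c<2/I(f)$.*

*Then some mixture over $s$-sparse $\beta$ of the models with error density $f$ is within $o(1)$ in total variation of the model with $\beta=0$ and error density $f*\phi_t$.*

*Proof* Write $f_t=f*\phi_t$. Take $s$ disjoint blocks of $N=\lfloor p/s\rfloor$ covariates. In each block, put coefficient $\sqrt{t/s}$ on one uniformly chosen covariate. We verify the hypothesis of Lemma 5 with $q=f_t$. By (E5), in both cases there are $\epsilon>0$ and $C_0$ such that, for large $n$,
$$\Lambda(t)\le(1-3\epsilon)\kappa_n,\qquad\min\{1,tI(f)\}\le C_0\kappa_n.$$

**One observation.** For $0<x<1$ write $y=e+\sqrt tZ$, where $Z=\sqrt xZ_1+\sqrt{1-x}Z_2$ and $Z_1,Z_2$ are independent standard normal variables. Put
$$R_x=\frac{f_{(1-x)t}(y-\sqrt{xt}Z_1)}{f_t(y)}.$$
For $0<|A|<s$, the variable $L_A$ is a product of $n$ independent copies of $R_{|A|/s}$. Concavity gives
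$$E\log R_x=\Lambda(t)-\Lambda((1-x)t)\le x\Lambda(t).$$

The ratio $R_x$ is the conditional density of $Z_1$ given $y$, relative to the standard normal law. Let $h_k$ be the orthonormal Hermite polynomials. Parseval's identity gives
$$ER_x-1=\sum_{k\ge1}x^kE\big[E\{h_k(Z)\mid y\}^2\big].$$
Each expectation on the right is at most one. If $I(f)<\infty$, integration by parts gives
$$E\{h_k(Z)\mid y\}=-\sqrt{t/k}\;E\{h_{k-1}(Z)f'(e)/f(e)\mid y\},$$
so each is also at most $tI(f)$. Thus $ER_x-1\le C_0\kappa_nx/(1-x)$.

For $0<\lambda\le1$ and $z>0$ we have $z^\lambda\le1+\lambda\log z+\lambda^2(z+z^{-1}-2)$. Also $ER_x^{-1}\le1$. Fix $0<\eta\le\epsilon/2$ and put $\lambda=\min(1,\epsilon\eta/C_0)$. For $x\le1-\eta$, these bounds give $ER_x^\lambda\le\exp\{\lambda(1-2\epsilon)x\kappa_n\}$. Hence
$$P\Big\{\prod_{i\le n}R_{x,i}>p^{(1-\epsilon)xs}\Big\}\le p^{-\lambda\epsilon xs}. \tag{10}$$

**Small sets.** By (10), the sets with $1\le|A|\le(1-\eta)s$ contribute at most $(1+p^{-\lambda\epsilon})^s-1=o(1)$ to $\pi_n$.

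**Large sets.** On an enlarged probability space, split each signal $X_i^{\rm T}\beta$ as above with $x=1-\eta$. Put $L'=\prod_iR_{1-\eta,i}$. By (10), $L'\le p^{(1-\epsilon)s}$ with probability tending to one.

Integrating first over the errors shows that $E(L'/L)\le1$ and $E(L_A/L)\le1$ for every $A$. Since $E\log(L/L')=n\Lambda(\eta t)$, the first inequality gives $E\log^+(L/L')\le n\Lambda(\eta t)+1$. The second gives $\max_AL_A\le n2^sL$ with probability at least $1-1/n$. Hence
$$\max_A\log L_A\le\{1-3\epsilon/4+o(1)\}\,s\log p$$
outside an event of probability at most $4\Lambda(\eta t)/(\epsilon\kappa_n)+o(1)$.

For $|A|>(1-\eta)s$, the right side is eventually below $|A|\log(N/n^2)$. Therefore
$$\limsup_n\pi_n\le\limsup_n\frac{4\Lambda(\eta t)}{\epsilon\kappa_n}.$$
This tends to zero as $\eta\to0$, by (E1) in case (a) and by (E5) in case (b). □

**Proof of Theorems 1 and 2.** We first prove the upper bound for arbitrary designs. By Lemma 2, $P(f\in\hat{\mathcal C})\to1$ if $m_n$ grows slowly enough. The estimator $\hat\theta$ is bounded. So it suffices to show that
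$$\limsup_n\operatorname{rad}(\mathcal C_n)\le\omega(\kappa)$$
for every sequence $\mathcal C_n$ of nonempty realizations of $\hat{\mathcal C}$.

These sets are closed in the compact set $\mathcal F$. From any subsequence we can extract one along which $\mathcal C_n\to\mathcal C$ in Hausdorff distance. By a diagonal argument, we may also assume that for each $m$ the chosen density $\gamma_a$ is eventually constant and $\hat Q_m\to Q_m$ weakly.

Let $f\in\mathcal C$, and take $f_n\in\mathcal C_n$ tending to $f$. Probability measures on the circle form a compact set. So (4), (E1) and (E4) give, for some $\mu$,
$$Q_m=f*\mu,\qquad H(Q_m)\le-\int\log\gamma_a\,dQ_m\le H(f)+\kappa+3/m.$$
By Lemma 3, every finite subset of $\mathcal C$ has $\Delta\le\kappa$. The radius is continuous in Hausdorff distance, and $\mathcal C$ is a limit of its finite subsets. Hence $\lim\operatorname{rad}(\mathcal C_n)=\operatorname{rad}(\mathcal C)\le\omega(\kappa)$.

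For Gaussian designs, the residuals on $\mathcal I_3$ are conditionally i.i.d. with density $f*\phi_{\hat\tau}$. Lemma 4 and the Dvoretzky–Kiefer–Wolfowitz inequality give $P(f\in\hat{\mathcal C})\to1$ if $\eta_n$ decreases slowly enough. Let $f_1,\ldots,f_r$ belong to a Hausdorff limit of realizations. Passing to the limit in (5) gives numbers $t_j$ for which all $f_j*\phi_{t_j}$ coincide and $H(f_j*\phi_{t_j})\le H(f_j)+\kappa$. Thus $\Delta_G(\{f_1,\ldots,f_r\})\le\kappa$, and we conclude as before.

For the lower bound, let $\mathcal C=\{f_1,\ldots,f_r\}$ satisfy $\Delta(\mathcal C)<\kappa$, or $\Delta_G(\mathcal C)<\kappa$ in the Gaussian case. Lemma 6 or Lemma 7(a) gives mixtures $P_1,\ldots,P_r$ within $o(1)$ of one law $P_0$. In the Gaussian case we use $\beta=0$ when $t_j=0$.

Replacing an estimator $\tilde\theta$ by zero whenever $\|\tilde\theta\|>2\sup_{\mathcal F}\|\theta\|$ does not increase its loss. So we may take it to be bounded. By Jensen's inequality,
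$$\max_jE_j\|\tilde\theta-\theta(f_j)\|\ge\max_j\|E_0\tilde\theta-\theta(f_j)\|-o(1)\ge\operatorname{rad}(\mathcal C)-o(1).$$
Taking the supremum over $\mathcal C$ proves Theorem 2.

For Theorem 1, take $\mathcal F=\{f,g\}$, $\theta(f)=0$ and $\theta(g)=1$. Below the threshold $\omega(\kappa)=0$, so the test $1\{\hat\theta>1/2\}$ is uniformly consistent. Above it, every test has error sum at least $1-\|P_1-P_2\|_{\rm TV}\to1$. □

**Proof of Corollary 1.** If $q=f*\mu$, then
$$H(q)-H(f)=\int{\rm KL}\{f(\cdot-u)\,\|\,q\}\,d\mu(u).$$
By Pinsker's inequality, $\inf_u\|f-g(\cdot-u)\|_1\le2\sqrt{2\Delta(\{f,g\})}$. So $\Delta(\{f,g\})=0$ makes $g$ a translate of $f$, and the zero means force $f=g$. Hence $\omega(0)=0$. The second statement follows from Lemma 7(a), since $\Lambda(t)\to0$ as $t\to0$. □

**Proof of Theorem 3.** The Cramér–Rao bound $I(f)\ge1/\operatorname{Var}(e_1)$ gives $c^*<\infty$. Convolution does not increase the Hölder norm. So slightly smoothing a member with a strict moment inequality gives a member $f_1\in\mathcal H$ that has both a strict moment inequality and finite information. Hence $c^*>0$.

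*(ii)* We may assume $\epsilon<c^*$. Choose $f\in\mathcal H$ with $\|f''\|_\infty/\{2I(f)\}>c^*-\epsilon$. By mixing in a little of $f_1$ and using the convexity of $I$, we may make its moment inequality strict. Then $f*\phi_t\in\mathcal H$ for small $t$, and
$$\|f*\phi_t-f\|_\infty=\{1+o(1)\}\,t\|f''\|_\infty/2.$$
Take $t=c\kappa_n$ with $c$ slightly below $2/I(f)$. The two densities are then more than $2(c^*-\epsilon)\kappa_n$ apart. Lemma 7(b) gives the claim.

*(i)* Fix a small $\delta>0$. Set aside four blocks of size $\lfloor\delta n\rfloor$, and call the remaining $n'\ge(1-4\delta)n$ observations the main block. Write $\|\cdot\|_2$ for the $L^2$ norm under the design.

**A pilot fit.** Compute the $b_S$ from the first block, and put $\tau_S=\|X^{\rm T}(b_S-\beta)\|_2^2$. Lemma 1 and the Paley–Zygmund inequality give $\tau_{S_0}=O_P(s/n)=o_P(\kappa_n)$.

Divide the second block into $k$ equal groups, discarding any remainder, where $k$ is the least odd integer above $16s\log p$. Let $M(S,S')$ be the median over groups of the mean squared residual of $b_S$ minus that of $b_{S'}$.

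For $S'=S_0$, one observation contributes mean $\tau_S-\tau_{S_0}$ and variance at most $C\{\tau_S+\tau_{S_0}+(\tau_S+\tau_{S_0})^2\}$. By the Chebyshev and Hoeffding inequalities, the median is within two group standard deviations of this mean, except with probability $e^{-k/8}\le p^{-2s}$. A union bound shows that, with probability tending to one,
$$M(S,S_0)\ge\tau_S/2-3\tau_{S_0}/2-C\kappa_n\qquad\text{for all }S.$$
Let $\tilde S$ minimize $\max_{S'}M(S,S')$, and put $\tilde b=b_{\tilde S}$. Since $M$ is antisymmetric,
$$M(\tilde S,S_0)\le\max_{S'}M(S_0,S')\le3\tau_{S_0}/2+C\kappa_n.$$
Hence $\tau_{\tilde S}=O_P(\kappa_n)$.

**Choosing a score.** The class $\mathcal H$ is compact in sup-norm, and $f\mapsto f''$ is continuous on it. For $f_0\in\mathcal H$ put
$$j_0=\frac{\|f_0''\|_\infty}{2(c^*+\delta)}<I(f_0).$$
By (E5), there are $\psi\in C_c^\infty$ and an open neighborhood of $f_0$ on which
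$$J_f(\psi)>j_0,\qquad\|f''-f_0''\|_\infty\le\delta\|f_0''\|_\infty. \tag{11}$$
Fix a finite cover by such neighborhoods.

We use a compactly supported kernel of bounded variation and order $\lceil\alpha\rceil$, with bandwidth $(\log n/n)^{1/(2\alpha+1)}$. For $\lfloor\delta n\rfloor$ i.i.d. observations from a density of Hölder norm at most $L$, the kernel estimator has sup-norm error $O_P(r_n)$, uniformly (Giné and Nickl 2016, Sect. 5.1).

Applied to the residuals of $\tilde b$ on the third block, this estimator is consistent for $f$. Using a Lebesgue number of the cover, we can therefore select $(f_0,j_0,\psi)$ so that (11) holds with probability tending to one.

Let $\hat c$ be the average of $\psi$ over the same residuals, and put $\hat\psi=\psi-\hat c$. There are finitely many possible $\psi$, and $EX=0$. So Taylor's formula gives
$$\varrho:=|\hat c-E\psi(e_1)|=O_P(\kappa_n+n^{-1/2})=o_P(\sqrt{\kappa_n}).$$

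**Improving the predictor.** Put $\eta=\kappa_n^{1/4}$, and let $v_S(x)$ be $x^{\rm T}(b_S-\tilde b)$ clipped to $[-\eta,\eta]$. On the main block, start from uniform weights and set
$$\bar v_i=\sum_Sw_i(S)v_S,\qquad \hat e_i=y_i-X_i^{\rm T}\tilde b-\bar v_i(X_i),$$
$$w_{i+1}(S)=w_i(S)\big[1+\hat\psi(\hat e_i)\{v_S(X_i)-\bar v_i(X_i)\}\big].$$
The weights sum to one, and they are positive for large $n$. Put $D_i=v_{S_0}-\bar v_i$ and $z_i=\hat\psi(\hat e_i)D_i(X_i)$. The final weight of $S_0$ is at most one, so
$$\sum_i\log(1+z_i)\le s\log p=n\kappa_n. \tag{12}$$

Let $\zeta(x)=x^{\rm T}(\beta-\tilde b)-v_{S_0}(x)$. Then $\hat e_i=e_i+D_i(X_i)+\zeta(X_i)$. Clipping changes a number $u$ by at most $u^2/\eta$. So $\mathbf C_4$ gives
$$\|\zeta\|_2\le\sqrt{\tau_{S_0}}+O_P(\kappa_n/\eta)=o_P(\sqrt{\kappa_n}).$$

We have $|D_i|\le2\eta$, and $\log(1+z)\ge z-z^2/2-|z|^3$ for $|z|\le1/2$. Expanding $\psi$ around $e_i$ and using $\operatorname{Var}\psi(e_i)\le E\psi^2(e_i)$ gives
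$$E\{\log(1+z_i)\mid\text{past},X_i\}\ge\{J_f(\psi)/2-C\eta\}D_i^2-C|D_i|(|\zeta|+\varrho),$$
with $D_i$ and $\zeta$ evaluated at $X_i$.

Put $V=\sum_i\|D_i\|_2^2$. By the Cauchy–Schwarz inequality, the means of $\log(1+z_i)$ given the past sum to at least
$$(j_0/2-C\eta)V-o_P(1)\sqrt{n\kappa_nV}.$$
The centered terms $\Xi_i$ are bounded by one and have conditional variances at most $C\|D_i\|_2^2$. Hence $E\exp(-\lambda\sum_i\Xi_i-C\lambda^2V)\le1$ for $0<\lambda\le1$. Taking $\lambda=(n\kappa_n)^{-1/2}$ gives $-\sum_i\Xi_i\le o(1)V+o_P(n\kappa_n)$. Together with (12), this yields
$$V\le\{2+o_P(1)\}\,n\kappa_n/j_0. \tag{13}$$

**The density estimator.** Let $\bar v$ be the average of the $\bar v_i$, and put $D=v_{S_0}-\bar v$. The predictor $x^{\rm T}\tilde b+\bar v(x)$ has error $U=D(X)+\zeta(X)$ at a new point. Convexity gives $\|D\|_2^2\le V/n'$. By (13), with probability tending to one,
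$$\tau:=\operatorname{Var}(U)\le\bar\tau:=\frac{2\kappa_n}{(1-5\delta)j_0},$$
where moments of $U$ are conditional on the data used so far.

Let $U_0,D_0,\zeta_0$ be the centered versions of $U,D(X),\zeta(X)$, and let $g$ be the density of $e+U_0$. Put $a=\min(1,\alpha-2)$. Taylor's formula gives
$$\|g-f-\tau f''/2\|_\infty\le CE\{U_0^2\min(1,|U_0|^a)\}\le C(\eta^aED_0^2+E\zeta_0^2)=o_P(\kappa_n).$$
For the second inequality, consider separately $|\zeta_0|\le|D_0|$ and $|\zeta_0|>|D_0|$.

Let $\hat g$ be the kernel estimator computed from the residuals of this predictor on the fourth block, centered at their sample mean. The density $g$ has Hölder norm at most $L$, and the centering error is $O_P(n^{-1/2})$. So $\|\hat g-g\|_\infty=O_P(r_n)$.

Define $\hat f=\hat g-\bar\tau f_0''/4$. When $0\le\tau\le\bar\tau$, (11) gives
$$\Big\|\frac\tau2f''-\frac{\bar\tau}4f_0''\Big\|_\infty\le\frac{\bar\tau}4(1+2\delta)\|f_0''\|_\infty=\frac{(c^*+\delta)(1+2\delta)}{1-5\delta}\,\kappa_n.$$
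A sufficiently small $\delta$ proves (i). □

**Lemma 8** *For $0<a<b$ we have $\Delta(\{u_a,u_b\})>1/2$, and (6) holds.*

*Proof* The trapezoid $u_a*u_b$ has entropy $H^*=\log b+a/(2b)$. We first show that every density $q\le1/b$ with Lipschitz constant at most $1/(ab)$ has $H(q)\ge H^*$.

Let $\ell(c)$ be the Lebesgue measure of $\{q>c\}$. The same quantity for the trapezoid is $\ell^*(c)=a+b-2abc$, for $0<c<1/b$. The Lipschitz bound gives $\ell(c)-\ell(c')\ge2ab(c'-c)$ for $c<c'<\max q$. So $\ell-\ell^*$ is nonincreasing below $\max q$ and negative above it. Its integral over $(0,1/b)$ is zero. Hence it is nonnegative before some $c_0>0$ and nonpositive afterwards, and
$$H(q)-H^*=\int_0^{1/b}\{\ell(c)-\ell^*(c)\}\log(c_0/c)\,dc\ge0.$$

Now let $q=u_a*\mu=u_b*\nu$. Then $q\le1/b$. Also $\mu^\wedge(2\pi k/b)=0$ for every integer $k$ with $ka/b\notin\mathbb Z$.

If $a/b$ is irrational, then $\mu$ is uniform modulo $b$, so it has a density bounded by $1/b$. Thus $q$ has Lipschitz constant at most $1/(ab)$, and $H(q)\ge H^*$. The trapezoid attains equality. This proves (6), whose right side exceeds $1/2$.

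If $a/b$ is rational, let $d$ be the largest number of which both $a$ and $b$ are integer multiples. Then $d\le b-a$, and $\mu*u_d$ is uniform modulo $b$. The preceding argument gives $H(q*u_d)\ge H^*$. By (E2),
$$H(q*u_d)-H(q)\le H(u_b*u_d)-H(u_b)=\frac d{2b}.$$
Therefore
$$\Delta(\{u_a,u_b\})\ge\log\frac ba+\frac{a-d}{2b}\ge\log\frac ba+\frac ab-\frac12>\frac12.\qquad\square$$
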